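# Nearly Quadratic Bounds on the Number of Augmentations in the Labeling Method for Maximum Flow

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Edmonds and Karp proved that the Ford–Fulkerson labeling method, if it always takes a shortest augmenting path, stops after at most $\frac14(n^3-n)$ augmentations in an $n$-node network. This paper lowers the exponent from 3 to 2, up to logarithmic factors, by changing only the choice of path.

Two rules are given for networks with arbitrary finite real capacities. A deterministic rule needs $O(n^2\log^3 n)$ augmentations, and a randomized rule needs $O(n^2\log n)$ in expectation and with high probability. Every augmentation sends the full bottleneck amount along one source–sink path. Neither rule is given a maximum flow in advance: each sees the residual capacities only after they have been rounded down to powers of two. On some networks every rule needs $\lfloor (n-2)^2/4\rfloor$ augmentations.

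We then settle the worst case of the shortest-path rule itself. Taken over all networks and all ways of breaking ties, it is $n^3/24+O(n^2)$.

The bounds count augmentations and do not improve the best running times for maximum flow. For networks with $m$ edges, the best capacity-independent count known to us for a rule that does not solve the problem beforehand is the $O(nm)$ of Edmonds and Karp and of Dinic. The randomized rule improves on it when $m/(n\log n)\to\infty$.

KEY WORDS AND PHRASES: maximum flow, augmenting paths, labeling method, strongly polynomial bounds, worst-case analysis

## 1. *Choosing Augmenting Paths*

**1.1. THE LABELING METHOD.** Consider a network with $n$ nodes, source $s$, sink $t$, and finite real capacities $c(u,v)\ge 0$. An *edge* is an unordered pair of nodes with positive capacity in at least one direction, and $m$ is the number of edges. An edge $e=\{u,v\}$ has two *arcs*, $a=(u,v)$ and $\bar a=(v,u)$. Under a flow $f$, the *residual capacity* of $(u,v)$ is
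$$r(u,v)=c(u,v)-f(u,v)+f(v,u).$$
The sum $c(e)=r(a)+r(\bar a)$ does not depend on $f$.

An *augmentation* takes a directed $s$–$t$ path whose least residual capacity $\epsilon$ is positive. For each arc $a$ of the path it subtracts $\epsilon$ from $r(a)$ and adds $\epsilon$ to $r(\bar a)$. At least one arc is thereby *saturated*, meaning that its residual capacity becomes zero. The labeling method augments until no such path remains. A *rule* chooses the paths and has no control over $\epsilon$.

Let $\Delta$, the *gap*, be the maximum flow value minus the current value. Write $r(X)$ for the total residual capacity of the arcs leaving a node set $X$. If $r^*$ denotes the residual capacities of a maximum flow, conservation of flow gives
$$r(X)-r^*(X)=\begin{cases}\Delta,& s\in X,\ t\notin X,\\ -\Delta,& t\in X,\ s\notin X,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

No rule can guarantee a subquadratic count. Split the nodes other than $s,t$ evenly into sets $A$ and $B$. Join every node of $A$ to every node of $B$ by an arc of capacity 1, and add arcs of capacity $n$ from $s$ to $A$ and from $B$ to $t$. Each augmentation gains at most 1, so $\lfloor (n-2)^2/4\rfloor$ are needed.

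The shortest-path rule makes $O(nm)$ augmentations [9, 10]. Zadeh showed that its cubic order is attained [19], even under natural tie-breaking variants [20]. The rule of largest augmentation [10] has a bound that depends on the capacities, and it need not terminate when they are irrational [18]. Bernstein, Blikstad, Saranurak and Tu [2] obtain $n^{2+o(1)}\log U$ time with augmenting paths, for integer capacities at most $U$.

Other algorithms leave the labeling method. These include the pseudoflow algorithm of Orlin [16], the preflow algorithms with $o(nm)$ flow operations on dense networks [5], the strongly polynomial algorithms of [8, 14, 17], and the almost-linear algorithm for polynomially bounded integer data [3].

The counting question changes if a maximum flow is known beforehand. That flow decomposes into at most $m$ paths, though these need not be full bottleneck augmentations. The circuit diameter bound of Dadush, Koh, Natura and Végh [7] gives $O(n^2\log n)$ full steps, along paths or cycles, toward a known basic optimum. To exclude such foreknowledge we restrict what a rule may see.

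Let $\rho(a)$ be $r(a)$ rounded down to an integer power of 2, with $\rho(a)=0$ when $r(a)=0$. Thus $\rho(a)\le r(a)\le 2\rho(a)$. A rule is *coarse* if it uses only the graph, the present and past values of $\rho$, and possibly random choices. The shortest-path rule is coarse.

**THEOREM 1.** *There is a deterministic coarse rule under which the labeling method finds a maximum flow, in any $n$-node network with finite real capacities, after $O(n^2\log^3 n)$ augmentations.*

**THEOREM 2.** *There is a randomized coarse rule under which the labeling method always finds a maximum flow in such a network. The number of augmentations is $O(n^2\log n)$ with probability $1-O(e^{-3n})$, and also in expectation.*

Both rules are built from graph searches and widest-path computations. Given the values $\rho$, and counting arithmetic operations and random draws at unit cost, the total work of each is $O(m+n\log n)$ times its bound.

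**1.2. PHASES AND GATES.** The two rules share a framework, which rests on the following idea. When an edge is very large compared with the gap, one of its arcs may be saturated, reopened and saturated again many times. We therefore ration the use of the opposite arc, which we call a gate. Only $O(n)$ gates are really needed over the whole computation. The rule does not know which they are, but we shall see that each can be found by opening about $n$ others, up to logarithmic factors.

The classification of arcs by size, and the charging of each edge to a bounded number of phases, follow Orlin's use of abundant arcs [17]; see also [8]. The comparison with a basic optimum is as in [7].

We may assume that the graph is connected and that $n\ge4$. Put $M=2m$, so that $M\ge 6$. Let $\omega$ be the maximum, over all $s$–$t$ paths, of the least value of $\rho$ on the path. Then
$$\omega\le\Delta\le M\omega .$$
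The second inequality follows from (1), applied to the set reachable from $s$ by arcs with $\rho>\omega$.

A *phase* begins with $w=\omega>0$ and ends immediately after the first augmentation that leaves $\omega\le w/M^2$. Until it ends,
$$w/M^2<\Delta\le Mw.\tag{2}$$
Phases are repeated until $\omega=0$.

At the start of a phase, call an arc *heavy* if $\rho(a)>2Mw$. The *components* are the strongly connected components of the graph of heavy arcs. The following classes are fixed for the phase.

- A *link* is a heavy arc with both ends in one component.
- A *gate* is an arc between different components with $\rho(a)>3M^2w$.
- A *back arc* is the reverse of a gate. It is not heavy, because its ends lie in different components.
- A *plain arc* is any other arc between different components. Its edge has $c(e)\le 12M^2w$.

Each gate is either *open* or *shut*, as the rule decides. Paths will use only links, open gates, back arcs and plain arcs. An augmentation is *closing* if it saturates the back arc of a shut gate, and *regular* otherwise.

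> **ALGORITHM A: One Phase**
>
> (1) Set $w=\omega$, classify the arcs, and shut all gates.
>
> (2) While some $s$–$t$ path consists of links and of back arcs with $\rho>0$, augment along such a path.
>
> (3) For $K=1,2,4,\dots$, perform *trial $K$*.
>
> The algorithm is interrupted as soon as the phase ends.

The two rules differ only in their trials. A trial *succeeds* if the phase ends during it. Its *cost* is the number of its regular augmentations plus the number of times it opens a gate.

For the analysis only, fix a maximum flow for which the edges with both $r^*(a)>0$ and $r^*(\bar a)>0$ form a forest. Such a flow exists, since flow can be sent around any cycle of these edges until an arc is saturated. In a given phase, call an edge *medium* if
$$w/M^3<c(e)\le 12M^2w,$$
and call a gate $a$ a *key gate* if $r^*(\bar a)>w/M^3$. Let $k$ be the number of medium edges and $j$ the number of key gates, and put $q=k+nj$.

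**LEMMA 1.** *A heavy arc is never saturated. The number of closing augmentations in the whole computation is at most $2m$ plus the number of openings of gates.*

**LEMMA 2.** *Summed over all phases, $\sum k\le 4m$ and $\sum j\le 8n$. Hence $\sum q\le 10n^2$.*

**LEMMA 3.** *At any moment before a phase ends, let $S$ contain $s$ but not $t$, and suppose that no link and no key gate leaves $S$. Then the back arcs leaving $S$, together with the plain arcs of medium edges leaving $S$, have total residual capacity at least $\Delta/2$.*

These lemmas reduce both theorems to the design of trials. By Lemma 1, every augmentation in Step (2) is closing, and
$$\text{number of augmentations}\ \le\ 2m+\text{total cost of all trials}.\tag{3}$$
A phase with $q=0$ ends within Step (2). Otherwise the set reachable from $s$ at the end of that step would contradict Lemma 3.

Every phase contains an augmentation, so (3) also bounds the number of phases. By Lemma 2, it remains to find trials whose cost is nearly linear in $K$ and which succeed once $K$ exceeds a constant multiple of $q$.

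**PROOF OF LEMMA 1.** From the start of a phase onward, all augmentations together send at most $Mw$. A heavy arc therefore keeps $r>Mw$ and $\rho>Mw/2$ forever, and a gate keeps $\rho>M^2w$.

Every later phase has a parameter $w'\le w/M^2$. So heavy arcs stay heavy, and components can only merge. A gate stays a gate as long as its ends lie in different components.

Charge each closing augmentation to a shut gate $a$ whose back arc it saturates. Between two successive charges to $a$, the value $r(\bar a)$ became positive, so some path used $a$. By the preceding paragraph $a$ was a gate throughout this interval. It was therefore open when used, although it was shut at the first charge. Thus every charge to $a$ after the first is preceded by an opening of its own. ‖

**PROOF OF LEMMA 2.** The parameter $w$ drops by a factor of at least $M^2$ from one phase to the next. A given edge is medium only while $w$ lies in an interval whose endpoints have ratio $12M^5<M^8$. This happens in at most four phases.

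Now let $a=(u,v)$ be a gate on the edge $e$, and consider the start of the phase. Let $X$ be the set reachable from $v$ by heavy arcs. Then $u\notin X$, so $\bar a$ leaves $X$. No arc leaving $X$ is heavy, and hence $r(X)\le m\cdot4Mw=2M^2w$. By (1) and (2),
$$r^*(\bar a)\le r^*(X)\le r(X)+\Delta\le 3M^2w<c(e).$$
In particular $r^*(a)>0$.

If $a$ is a key gate, then $r^*(\bar a)>0$ as well, so $e$ belongs to the forest. Moreover
$$w/M^3<r^*(\bar a)\le 3M^2w,$$
which can hold in at most four phases. The forest has at most $2(n-1)$ arcs. ‖

**PROOF OF LEMMA 3.** Since no link leaves $S$, it is a union of components. By (1), $\Delta$ is the sum of $r(a)-r^*(a)$ over the gates, back arcs and plain arcs leaving $S$.

A gate that is not a key gate contributes $r^*(\bar a)-r(\bar a)\le w/M^3$. A plain arc whose edge is not medium contributes at most $c(e)\le w/M^3$. By (2), these two kinds together contribute at most $mw/M^3=w/(2M^2)<\Delta/2$. Each remaining arc contributes at most $r(a)$. ‖

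**1.3. A DETERMINISTIC REFINEMENT.** The first rule takes shortest paths with respect to lengths 0 and 1, counting only gates. Such lengths occur in the "fewest reverse arcs" rule of [10] and in the algorithm of Goldberg and Rao [11].

Each node keeps at most one gate open, and ties are broken so that this gate seldom changes. The problem resembles the current-edge game of Cheriyan and Hagerup [4] and of King, Rao and Tarjan [14]. We solve it by an expansion argument familiar from online assignment [12].

In trial $K$ put $J=\lfloor K/n\rfloor$. The trial consists of *stages*, each with a threshold $\delta$. During a stage the *usable* arcs are the links, all gates, the back arcs with $\rho>0$, and the plain arcs with $\rho\ge\delta$. Gates have length 1 and all other usable arcs have length 0. The *label* $\pi(v)$ is the distance from $v$ to $t$ along usable arcs, possibly $\infty$.

A gate $(u,v)$ is *tight* if $\pi(u)=\pi(v)+1\le J$. Only tight gates will be open, and every node with a tight outgoing gate will have exactly one open outgoing gate.

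If $\pi(s)\le J$, then there is an $s$–$t$ path made of open gates and of usable length-0 arcs whose two ends have equal labels. To find one, follow a shortest path from $s$ up to its first gate. That gate is tight, so its tail has an open gate. Take the open gate instead, and repeat from its head. Call any path of this kind *admissible*.

> **ALGORITHM B: Deterministic Trial $K$**
>
> For $i=1,\dots,\lceil 3\log_2M\rceil$, perform the following stage with $\delta=Mw/(2^{i+2}K)$.
>
> (1) Shut all gates.
>
> (2) Compute the labels, and update the open gates by the procedure of Lemma 5.
>
> (3) If $\pi(s)>J$, or if the stage has made $4K$ regular augmentations, end the stage.
>
> (4) Otherwise augment along an admissible path and return to (2).

**LEMMA 4.** *If $K\ge q$, trial $K$ succeeds.*

**LEMMA 5.** *The open gates can be maintained with $O(nJ\log^2n)$ openings per stage.*

**PROOF OF THEOREM 1.** A trial has $O(\log n)$ stages, so by Lemma 5 it costs $O(K\log^3n)$. By Lemma 4, the values of $K$ tried in a phase with $q\ge1$ sum to less than $4q$. Now apply Lemma 2 and (3). ‖

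**PROOF OF LEMMA 4.** We have $K\ge k$ and $J\ge j$. Suppose that the phase does not end. We show that a stage which starts with $\Delta\le 8K\delta$ finishes with $\Delta\le4K\delta$.

A back arc on an admissible path has equal labels at its ends. Its gate is therefore not tight, and so is shut. It follows that a regular augmentation saturates a plain arc, and hence sends at least $\delta$. This proves the claim when the stage makes $4K$ regular augmentations.

Otherwise the stage finishes with $\pi(s)>J$. Consider the sets
$$S_l=\{v:\pi(v)>l\},\qquad l=0,\dots,J.$$
Each contains $s$ and not $t$, and no usable arc of length 0 leaves any of them. A gate $(u,v)$ satisfies $\pi(u)\le\pi(v)+1$, so it leaves at most one of them. Since $J+1>j$, one of the sets is left by no key gate.

The back arcs leaving this set have $r=0$, and the plain arcs leaving it have $r<2\delta$. Lemma 3 gives $\Delta/2\le 2k\delta$, which proves the claim.

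The first stage starts with $\Delta\le Mw=8K\delta$. By induction, stage $i$ finishes with $\Delta\le Mw/2^i$. For the last stage this contradicts (2). ‖

**PROOF OF LEMMA 5.** Labels never decrease during a stage. Indeed, an arc $(x,y)$ can become usable only by being the reverse of an arc on the path just used, and then $\pi(x)\le\pi(y)$. So the old labels satisfy the distance inequalities of the new graph, and are lower bounds on the new labels.

Gates are always usable, so $\pi(u)\le\pi(v)+1$ always holds for a gate $(u,v)$. Together with monotonicity this has two consequences.

(a) A tight gate stays tight as long as the label of its head is unchanged.

(b) While $\pi(u)$ is unchanged, no further gate out of $u$ becomes tight.

Let $d(u)$ be the number of tight gates leaving $u$, and define
$$\phi(v)=\sum_{(u,v)\text{ tight}}\frac1{d(u)}.$$
We maintain the invariant that at most $\lceil2\phi(v)\rceil$ open gates enter $v$. By (a) and (b), $\phi(v)$ does not decrease while $\pi(v)$ is unchanged.

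After the labels are recomputed, shut every open gate whose head has changed its label. The remaining open gates are tight, and the invariant holds. Then *serve*, one at a time, each node $u$ that has $d(u)>0$ and no open outgoing gate, as follows.

Start with $U_0=\{u\}$. Let $V_i$ be the set of heads of tight gates leaving $U_i$. Stop if some $v\in V_i$ is entered by fewer than $\lceil2\phi(v)\rceil$ open gates. Otherwise let $U_{i+1}$ consist of $U_i$ and the tails of the open gates entering $V_i$. These tails are distinct, and each node of $U_i$ contributes a total of 1 to the values $\phi(v)$ with $v\in V_i$. Hence
$$|U_{i+1}|\ge\sum_{v\in V_i}2\phi(v)\ge2|U_i|.$$
The search therefore stops at some $i\le\log_2n$.

Tracing it back gives $u=u_0,v_0,u_1,v_1,\dots,u_i,v_i=v$, where every $(u_l,v_l)$ is tight and every $(u_{l+1},v_l)$ is open. Shut the gates $(u_{l+1},v_l)$ and open the gates $(u_l,v_l)$. This serves $u$, preserves the invariant, and uses at most $1+\log_2n$ openings.

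It remains to count services. At most $nJ$ of them are the first service of a node at its current label. Every other service follows the shutting of a gate whose head $v$ changed its label from a value below $J$. There are at most $nJ$ such changes. Each shuts at most $1+2\phi(v)$ gates, with $\phi(v)$ taken just before the change.

To sum these values of $\phi$, fix a node $u$ and a value of its label in $\{1,\dots,J\}$. Let $H_d$ denote the $d$th harmonic number. When the heads of $g$ of the $d$ tight gates out of $u$ change their labels, the contribution of $u$ is
$$g/d\le H_d-H_{d-g}.$$
Afterward either $\pi(u)$ has changed, or by (b) only $d-g$ tight gates remain. So this node and label contribute at most $H_n$ in all.

The stage thus has at most $nJ(2+2H_n)$ services, and the lemma follows. ‖

**1.4. A RANDOMIZED REFINEMENT.** The second rule opens gates at random. It gives more weight to those that have crossed a bottleneck cut, so that the key gates soon become likely choices. The reweighting is in the manner of Clarkson [6] and of Alon et al. [1]. Sampling of residual arcs has been used for other purposes by Karger and Levine [13] and by Li [15].

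Assign each arc a *worth* as follows.

- Links, open gates, and back arcs of shut gates with $\rho>0$ have worth $\infty$.
- Plain arcs and back arcs of open gates have worth $\rho(a)$.
- All other arcs have worth 0.

Let $G$ be the set of gates, and $G(X)$ the set of gates leaving $X$. Each gate has a weight $x(a)>0$, and $x(F)$ denotes the total weight of a set $F$ of gates. Put $L=\lceil72\ln M\rceil$.

> **ALGORITHM C: Randomized Trial $K$**
>
> Set $x(a)=K/|G|$ for every gate. Perform the following *round* $L$ times. (If $G$ is empty, omit all operations on gates and weights.)
>
> (1) Shut all gates. Make $K$ independent draws from $G$, with probabilities $x(a)/K$, and open the gates drawn.
>
> (2) Perform the following *step* $K$ times.
>
> &emsp;(a) Let $\theta$ be the maximum, over $s$–$t$ paths, of the least worth on the path. Let $S$ be the set reachable from $s$ by arcs of worth greater than $\theta$. If $\theta>0$, augment along a path attaining $\theta$. If this augmentation is closing, repeat (a).
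>
> &emsp;(b) If $G(S)\neq\emptyset$, put $p(a)=x(a)/x(G(S))$ for $a\in G(S)$. Draw one gate according to $p$ and open it. Add $p(a)$ to $x(a)$ for every $a\in G(S)$.
>
> (3) Multiply all weights by a common factor so that $x(G)=K$.

If $\theta=\infty$, the augmentation is closing. So when (b) is reached, $\theta$ is finite, $t\notin S$, and every gate in $G(S)$ is shut. At most $2K$ gates are open at once. The factor in Step (3) lies between $\frac12$ and 1. The trial costs at most $3KL$.

Call a step *productive* if its final set $S$ is left by no key gate. Call a round *lucky* if, at all times after its Step (1) and before its Step (3), every node set $X$ with $x(G(X))\ge4n$ is left by an open gate. Here we regard (b) as a single operation.

**LEMMA 6.** *If $K\ge k$ and trial $K$ does not succeed, more than $KL/2$ of its steps are unproductive.*

**LEMMA 7.** *If all rounds of a trial are lucky, at most $8njL$ of its steps are unproductive.*

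**LEMMA 8.** *Conditional on any history preceding it, a round is unlucky with probability at most $2^ne^{-4n}$.*

**PROOF OF THEOREM 2.** In each phase with $q\ge1$, consider the first trial with $K\ge16q$, if it is reached. By Lemmas 6 and 7, it succeeds whenever all its rounds are lucky.

By Lemma 2 there are $O(n^2)$ such phases, and so $O(n^2\log n)$ such rounds. By Lemma 8, all of them are lucky with probability $1-O(e^{-3n})$. In that event the values of $K$ tried in each phase sum to at most $64q$. Lemma 2 and (3) then bound the number of augmentations by $O(n^2L)=O(n^2\log n)$.

Whatever the draws, each unproductive step opens a shut gate, so a round has at most $m$ of them. By Lemma 6, a trial with $K\ge2m$ always succeeds. The method therefore always terminates, within $O(n^2m\log n)$ augmentations. The bound on the expectation follows. ‖

**PROOF OF LEMMA 6.** Consider the last pass through (a) in a productive step, just before its augmentation, if any. No link leaves $S$. Every back arc of a shut gate that leaves $S$ has $r=0$.

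The other arcs counted in Lemma 3 are at most $2K$ back arcs of open gates and at most $k$ plain arcs. Each has $r\le2\theta$. Hence
$$\Delta/2\le2\theta(2K+k)\le 6K\theta .$$
So $\theta\ge\Delta/(12K)>0$, and an augmentation is made. Being regular, it saturates an arc of finite worth, and therefore sends at least $\theta$.

Thus each productive step multiplies the gap by at most $1-1/(12K)$. If $N$ productive steps occur without ending the phase, (2) gives $e^{-N/(12K)}>M^{-3}$. Hence $N<36K\ln M\le KL/2$. ‖

**PROOF OF LEMMA 7.** In a lucky round, $x(G(S))<4n$ whenever (b) is reached, because no gate of $G(S)$ is open. Each weight changed in (b) is therefore multiplied by more than $1+1/(4n)$, and is afterward less than $4n+1$.

A weight starts at $1/m$ or more, and is at worst halved once per round. If it is raised $N\ge 1$ times, then immediately after the last raise
$$m^{-1}\,2^{-L}\Bigl(1+\frac1{4n}\Bigr)^{N}<4n+1 .$$
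We have $(1+1/(4n))^{4n}\ge2$ and $m(4n+1)\le M^3\le2^L$. It follows that $N\le8nL$. Every unproductive step raises the weight of one of the $j$ key gates. ‖

**PROOF OF LEMMA 8.** Fix $X$. Let $p_i$ be the probability, given everything before it, that the $i$th draw of the round falls in $G(X)$.

For the first $K$ draws, $p_i=x(G(X))/K$. For a later draw, $p_i$ is exactly the amount by which that step increases $x(G(X))$. So from the end of Step (1) onward, $x(G(X))$ equals the sum of the $p_i$ over the draws made so far.

Let $Z_i=\exp(p_1+\dots+p_i)$ if none of the first $i$ draws falls in $G(X)$, and let $Z_i=0$ otherwise. Since $(1-p)e^p\le1$, this is a nonnegative supermartingale with $Z_0=1$. It therefore reaches $e^{4n}$ with probability at most $e^{-4n}$. Sum over the $2^n$ sets $X$. ‖

## 2. *The Shortest-Path Rule*

**2.1. AN UPPER BOUND.** We return to the rule of [10], in which each augmenting path has as few arcs as possible. Zadeh's examples [19, 20] fix the order of its worst case. To our knowledge the leading constant has not been determined.

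**THEOREM 3.** *In an $n$-node network with finite real capacities, the shortest-path rule makes at most $n^3/24+4n^2$ augmentations, however ties are broken. There are $n$-node networks with integer capacities on which, with suitable tie-breaking, it makes at least $n^3/24-O(n^2)$.*

We use one fact from [10, Proposition 3]. Under this rule, the distances from $s$ to $v$ and from $v$ to $t$, measured in arcs of positive residual capacity, never decrease.

Suppose that $v$ lies on an augmenting path of length $D$ used in the computation, and let $\ell_D(v)$ be its distance from $s$ at that moment. The two distances sum to $D$ and neither decreases. So $\ell_D(v)$ does not depend on which such path is taken. For the same reason,
$$0\le\ell_{D'}(v)-\ell_D(v)\le D'-D$$
whenever $D<D'$ and both values are defined. We can therefore extend $\ell_D(v)$ to all nodes and all integers $D$, with integer values, so that
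$$\ell_{D+1}(v)-\ell_D(v)\in\{0,1\}.$$

Fix an order on each pair $e=\{u,v\}$ of nodes, and define
$$z_D(e)=\operatorname{sgn}\bigl(\ell_D(u)-\ell_D(v)\bigr),\qquad V(D,D')=\sum_e|z_{D'}(e)-z_D(e)|.$$
Let $D_1<\dots<D_p$ be the lengths of the paths used.

**LEMMA 9.** *The number of augmentations is at most $m+\frac12\sum_{i<p}V(D_i,D_{i+1})$.*

**LEMMA 10.** *If $D<D'$ and a path of length $D'$ is used, then*
$$V(D,D')\le(D'-D)\left(\tfrac14(n-1-D')^2+6n\right).$$

By Lemma 10,
$$\sum_{i<p}V(D_i,D_{i+1})\le\sum_{d=1}^{n-1}\left(\tfrac14(n-1-d)^2+6n\right)\le \frac{n^3}{12}+6n^2 .$$
With Lemma 9 and $m\le n^2/2$, this gives the upper bound in Theorem 3.

**PROOF OF LEMMA 9.** If a path of length $D$ traverses $e$, then $z_D(e)$ is $1$ or $-1$ according to the direction of traversal.

Suppose that $b$ augmentations saturate an arc of $e$. After any one of them, $e$ must be traversed in the opposite direction no later than the next. So the sequence $z_{D_1}(e),\dots,z_{D_p}(e)$ passes between $1$ and $-1$ at least $b-1$ times, and its total variation is at least $2(b-1)$. Sum over the edges, noting that every augmentation saturates some arc. ‖

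**PROOF OF LEMMA 10.** Put $g=D'-D$. Let $Q$ be the node set of a path of length $D'$ used in the computation. There are $N=n-1-D'$ nodes outside $Q$.

When the subscript increases by one, $z(e)$ changes by at most 1. It changes only if exactly one end of $e$ has its value of $\ell$ increased. At most $N^2/4$ pairs outside $Q$ have this property. These pairs therefore contribute at most $gN^2/4$ in all.

Now consider a pair $\{u,v\}$ with $u\in Q$. The difference $\ell(u)-\ell(v)$ changes by at most $g$, so the pair contributes nothing unless $|\ell_{D'}(u)-\ell_{D'}(v)|\le g$. The values of $\ell_{D'}$ on $Q$ are distinct. For each $v$ there are thus at most $2g+1\le3g$ such nodes $u$, and each contributes at most 2. These pairs contribute at most $6gn$. ‖

**2.2. A MATCHING FAMILY OF NETWORKS.** As in Zadeh's construction, a dense bipartite graph is saturated back and forth by paths that travel along two lengthening chains. Here the chains take their nodes from the bipartite graph itself, so that no node is idle at the start.

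Let $n=2h+2$; for odd $n$, add an isolated node. The nodes are $x_0,\dots,x_h$ and $y_0,\dots,y_h$, with $s=x_0$ and $t=y_0$. The subscript of a node is its *index*.

Define a symmetric function $\gamma$ on pairs of indices by
$$\gamma(0,0)=0,\qquad\gamma(i,i)=1\quad(i\ge1),\qquad\gamma(i,i+1)=0,$$
$$\gamma(i,j)=\sum_{l=i+2}^{h}\gamma(l,j)\qquad(j\ge i+2).\tag{4}$$
This is a recursion downward on the smaller index. Every value given by (4) is a positive integer, since the sum includes $\gamma(j,j)$.

The *ordinary* arcs are:

- $(s,y_j)$ and $(x_j,t)$, of capacity $\gamma(0,j)$, for $j\ge2$;
- $(y_i,x_j)$, of capacity $\gamma(i,j)$, for all $i,j\ge1$ with $\gamma(i,j)>0$.

Put $(p_i,q_i)=(x_i,y_i)$ for even $i$, and $(p_i,q_i)=(y_i,x_i)$ for odd $i$. The *chain* arcs are $(p_i,p_{i+1})$ and $(q_{i+1},q_i)$, for $0\le i<h$. Their capacity is an integer larger than the total flow sent below. No edge carries both a chain arc and an ordinary arc.

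The augmentations come in stages $i=0,\dots,h-1$. In stage $i$, for $j>i$, write $(a_j,b_j)=(y_j,x_j)$ if $i$ is even, and $(a_j,b_j)=(x_j,y_j)$ if $i$ is odd. Then $a_{i+1}=p_{i+1}$ and $b_{i+1}=q_{i+1}$. Stage $i$ uses, in any order, the paths
$$p_0,\dots,p_i,\ a_j,\ b_l,\ q_i,\dots,q_0,\tag{5}$$
one for $(j,l)=(i+1,i+1)$ and one for each pair $j,l\ge i+2$ with $\gamma(j,l)>0$.

**LEMMA 11.** *Each path (5) is a shortest augmenting path at the time it is used.*

Stage $i$ has $N=h-i-1$ indices that are at least $i+2$. For $N\ge1$ it uses at least $N^2-2(N-1)\ge(N-1)^2$ paths. The total is at least
$$\sum_{N=1}^{h-1}(N-1)^2=\frac{h^3}{3}-O(h^2)=\frac{n^3}{24}-O(n^2).$$
So Lemma 11 completes the proof of Theorem 3.

**PROOF OF LEMMA 11.** We claim that the ordinary edges satisfy the following conditions at the start of stage $i$.

(i) An edge whose smaller index is $j<i$ has no residual capacity out of $p_j$ and none into $q_j$. Also $r(p_i,q_i)=0$ if $i\ge1$.

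(ii) $r(p_i,a_j)=r(b_j,q_i)=\gamma(i,j)$ for $j\ge i+2$.

(iii) $r(a_j,b_l)=\gamma(j,l)$ for $j,l>i$.

They hold for $i=0$. Assume them for stage $i$.

The path for $(i+1,i+1)$ consists of chain arcs and the arc $(p_{i+1},q_{i+1})$, which it saturates. By (4), the residual capacities in (ii) are exactly enough to supply all the other paths. So the path for $(j,l)$ sends $\gamma(j,l)$ and saturates $(a_j,b_l)$. At the end of the stage all arcs in (ii) are saturated, which gives (i) for stage $i+1$.

The ordinary edges joining index $i+1$ to higher indices are untouched, and those with both indices at least $i+2$ have been completely reversed. Since $a$ and $b$ exchange roles in the next stage, (ii) and (iii) follow.

To see that the paths are shortest, assign levels for stage $i$. For $j\le i$, give $p_j$ level $j$ and $q_j$ level $2i+3-j$. Give every $a_j$ level $i+1$ and every $b_j$ level $i+2$.

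The edges covered by (i) are not used in the stage, and their arcs of positive residual capacity lead to lower levels. Every other edge joins consecutive levels. An augmenting path therefore has at least $2i+3$ arcs, and this is the length of (5). ‖

Two questions remain open here. We do not know whether a coarse rule can achieve $O(n^2)$ augmentations. Nor do we know whether an efficiently computable coarse rule can achieve $m\log^{O(1)}n$, which would extend the improvement to the sparsest networks.

## REFERENCES

1. ALON, N., AWERBUCH, B., AZAR, Y., BUCHBINDER, N., AND NAOR, J. A general approach to online network optimization problems. *ACM Trans. Algorithms 2* (2006).
2. BERNSTEIN, A., BLIKSTAD, J., SARANURAK, T., AND TU, T.-W. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. *Proc. FOCS*, 2024. arXiv:2406.03648.
3. CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., AND SACHDEVA, S. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 2022.
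4. CHERIYAN, J., AND HAGERUP, T. A randomized maximum-flow algorithm. *SIAM J. Comput. 24* (1995), 203–226.
5. CHERIYAN, J., HAGERUP, T., AND MEHLHORN, K. Can a maximum flow be computed in $o(nm)$ time? *Proc. ICALP*, 1990.
6. CLARKSON, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM 42* (1995), 488–499.
7. DADUSH, D., KOH, Z. K., NATURA, B., AND VÉGH, L. A. On circuit diameter bounds via circuit imbalances. *Proc. IPCO*, 2022. arXiv:2111.07913.
8. DADUSH, D., ORLIN, J. B., SIDFORD, A., AND VÉGH, L. A. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.
9. DINIC, E. A. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Sov. Math. Dokl. 11* (1970), 1277–1280.
10. EDMONDS, J., AND KARP, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM 19* (1972), 248–264.
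11. GOLDBERG, A. V., AND RAO, S. Beyond the flow decomposition barrier. *J. ACM 45* (1998), 783–797.
12. GUPTA, A., KUMAR, A., AND STEIN, C. Maintaining assignments online: matching, scheduling, and flows. *Proc. SODA*, 2014.
13. KARGER, D. R., AND LEVINE, M. S. Random sampling in residual graphs. *Proc. STOC*, 2002.
14. KING, V., RAO, S., AND TARJAN, R. A faster deterministic maximum flow algorithm. *J. Algorithms 17* (1994), 447–474.
15. LI, J. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.
16. ORLIN, J. B. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res. 41* (1993), 338–350.
17. ORLIN, J. B. Max flows in $O(nm)$ time, or better. *Proc. STOC*, 2013.
18. QUEYRANNE, M. Theoretical efficiency of the algorithm "Capacity" for the maximum flow problem. *Math. Oper. Res. 5* (1980), 258–266.
19. ZADEH, N. Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows. *J. ACM 19* (1972), 184–192.
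20. ZADEH, N. More pathological examples for network flow problems. *Math. Programming 5* (1973), 217–224.
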